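# COMPRESSED DECENTRALIZED LEARNING WITH NETWORK-INDEPENDENT ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for compressed decentralized learning typically ask either for a compressor that becomes more accurate as the network becomes less connected, or for weaker mixing between neighbors. We determine what it costs to follow the trajectory of uncompressed gossip under arbitrary local updates. The cost does not depend on the number of nodes, the spectral gap or the time horizon.

Let the compressor have relative squared error $\beta<1$. On lazy undirected networks, *undamped* gossip can be followed with root-mean-square error $O((1-\beta)^{-2})$ times the size of one update, and this order is optimal. To control every node of every directed network, a consensus step of order $1-\beta$ is sufficient, and no larger order works. The same construction reaches consensus with one-bit messages in a constant multiple of the mixing time per digit of accuracy.

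We also prove two laws that are tight among all deterministic protocols. With self-weights at least $\gamma$, following updates of size $G$ within $D\le G$ takes $\log_2(G/(\gamma^2D))\pm O(1)$ bits per coordinate and round. With $R$ bits, $11\le R\le T$, the best worst-case error in computing $T$ steps of lazy gossip in $T$ rounds is $\exp(-\Theta((R^2T)^{1/3}))$.

## 1 INTRODUCTION

Decentralized parallel stochastic gradient descent (D-PSGD) alternates local gradient steps with gossip, in which each node averages the models of its neighbors (Lian et al., 2017). Heterogeneous data pull the models apart, and gossip holds them together. Compressing the messages saves bandwidth, but it interferes with the gossip.

**General Challenges.** Let $1-\rho$ be the spectral gap of the network. DCD-PSGD (Tang et al., 2018) mixes at full strength, but its analysis needs $\beta$ of order $(1-\rho)^2$, which is $n^{-4}$ on a ring of $n$ nodes. CHOCO-PSGD (Koloskova et al., 2019) accepts every $\beta<1$, but damps the mixing by a small consensus step. Anonymous observed that damping is harmful under heterogeneous data and proposed DEFD-PSGD. That method keeps full mixing and exact copies of neighboring models, and feeds back a discounted compression residual. Its guarantee still requires an unbiased compressor with $\beta$ of order $(1-\rho)^2$.

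**Motivating Example.** No value of the discount lets DEFD-PSGD follow uncompressed gossip for all compressors. Take one node, a constant update $u$, and $C(b)=(1-\theta)b$, where $\theta=\sqrt\beta>0$. With discount $\gamma<1$, the applied update tends to $(1-\theta)u/(1-\gamma\theta)\ne u$, so the deviation grows linearly.

Now take $\gamma=1$, two nodes with all weights $1/2$, and $C(b)=(1+\theta)b$. The disagreement has a mode $z^{-t}$ with $z=1-\sqrt{1+1/\theta}$, which grows exponentially when $\beta>1/9$.

This leads to the question of the present paper:

*Can a compressed algorithm follow uncompressed gossip forever, with an error that does not depend on the network, and how much communication does this take?*

There are two obstacles. *First*, gossip may forget an error arbitrarily slowly, so the errors must cancel before the network mixes. *Second*, each compression error enters later messages and is compressed again. This loop must be stable on all networks at once.

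**Our Contributions.**

1. We show that undamped mixing survives arbitrary compression on undirected networks, and we find its price up to a constant (Theorems 1 and 3). In the resulting bound for D-PSGD, the costs of the network and the compressor add (Corollary 1).
2. We control every node of an arbitrary directed network, using a consensus step of the largest possible order (Theorems 2 and 3). This yields one-bit consensus at the mixing-time rate (Corollary 3), which addresses the scalability question of Carli et al. (2009).
3. We find the bit rate of gossip up to an additive constant (Theorem 4), and a cube-root law for the accuracy of repeated gossip (Theorem 5). Both lower bounds allow arbitrary nonlinear codes.

## 2 RELATED WORKS

Error feedback was analyzed for SGD by Stich et al. (2018) and Karimireddy et al. (2019). Wu et al. (2018) decay the residual, and Gao et al. (2024) feed back a fraction of a retained residual. Decentralized methods that combine compression with corrections for heterogeneity include those of Kovalev et al. (2021), Islamov et al. (2025) and Alghunaim & Yuan (2026). Taheri et al. (2020) and Toghani & Uribe (2022a) treat directed networks. These works bound optimization or consensus error in terms of network parameters. We bound the distance to the uncompressed trajectory, uniformly over networks.

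Repeated compression (Huang et al., 2022) can meet the threshold of DCD-PSGD on $\beta$, using order $(1-\beta)^{-1}\log(1/(1-\rho))$ messages per step. Our algorithms send one. The loop in our first algorithm is of momentum type, and momentum was combined with compressed gossip by Toghani & Uribe (2022b).

For finite alphabets, Carli et al. (2009) prove exponential consensus on directed networks with at least order $\sqrt n/(1-\rho)$ quantization levels. Their simulations suggest that the number of levels need not grow with $n$. Li et al. (2011) use one bit on undirected networks, with a small gain that depends on the network. The bit bound of Lu & De Sa (2020) grows slowly with $n$ and $1/(1-\rho)$. Yang et al. (2017) prove that mean-square distortion accumulates along trees with Gaussian data. Our proof of Theorem 4 uses a worst-case counterpart of that idea.

Higher-order noise shaping comes from sigma-delta quantization (Daubechies & DeVore, 2003), and Theorem 5 uses the filters of Güntürk (2003). Zheng et al. (2025) optimize error feedback for graph filters under a white-noise model. Bounding rounding errors through differences of transition probabilities is standard for deterministic random walks and load balancing (Cooper & Spencer, 2006; Berenbrink et al., 2015). Theorem 3 follows Huang et al. (2022) in using a compressor with shared randomness to slow the spread of information.

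## 3 PROBLEM FORMULATION

**Objective Function.** The nodes minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E F_i(x;\xi)$. We place their common initial model at the origin.

**Decentralized Setting.** The matrix $W=(w_{ij})$ is fixed and row-stochastic. Node $i$ hears node $j$ when $w_{ij}>0$. We call $W$ *lazy* if all $w_{ii}\ge1/2$. In round $t=0,1,\dots$, node $i$ reads an update $u_t^i\in\mathbb R^d$, broadcasts one message and outputs $x_t^i$. All signals vanish for $t<0$.

**Uncompressed Trajectory.** The outputs should follow
$$y_t=Wy_{t-1}+u_t.\tag{1}$$
The updates may depend on the past in any way. For learning, $u_t^i=-\eta\nabla F_i(x_{t-1}^i;\xi_t^i)$, so that $x=y$ would be exactly D-PSGD. Over an arbitrary horizon $T$, we use the worst-node and root-mean-square norms
$$\|a\|_\infty^2=\max_{t<T,\,i}\mathbb E\|a_t^i\|^2,\qquad \|a\|_2^2=\frac1{nT}\sum_{t<T}\sum_i\mathbb E\|a_t^i\|^2 .$$

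**Filters.** The symbol $z$ denotes the delay $(za)_t=a_{t-1}$. A power series $g=\sum_k g_kz^k$ acts by convolution, and $|g|_1=\sum_k|g_k|$.

## 4 BUFFERED AND SHAPED ERROR-FEEDBACK ALGORITHMS

### 4.1 Proposed Algorithms

Both algorithms keep a feature of DEFD-PSGD: the model of a node is a function of its messages, so its listeners hold exact copies.

**Buffered Feedback.** Algorithm 1 computes the full D-PSGD increment. It releases a fraction $\alpha$ at once and stores the rest in a buffer, which drains at rate $\alpha^2$. Every increment is eventually applied in full.

> **Algorithm 1: Buffered error feedback** (node $i$, round $t$)
>
> 1. $r_t^i\leftarrow\sum_jw_{ij}x_{t-1}^j-x_{t-1}^i+u_t^i$
> 2. $s_t^i\leftarrow\alpha r_t^i+\alpha^2m_{t-1}^i$, and $m_t^i\leftarrow m_{t-1}^i+r_t^i-s_t^i$
> 3. $b_t^i\leftarrow s_t^i+e_{t-1}^i$
> 4. $v_t^i\leftarrow C(b_t^i)$, and $e_t^i\leftarrow b_t^i-v_t^i$. Broadcast $v_t^i$.
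> 5. $x_t^j\leftarrow x_{t-1}^j+v_t^j$, for $j=i$ and each node $j$ that $i$ hears

**Shaped Feedback.** Algorithm 2 applies to $W=\gamma I+\varepsilon P$, where $P$ is row-stochastic, $0<\gamma<1$, and $\varepsilon=1-\gamma$ is the consensus step. The self-weight $\gamma$ also serves as the discount in the filters
$$\Psi(z)=\frac{(1-z)^3}{(1-\gamma z)^2},\qquad\Phi=1-\Psi.$$
Since $\Phi(0)=0$, the filter $\Phi$ reads only the past. It can be run with three stored vectors.

> **Algorithm 2: Shaped error feedback** (node $i$, round $t$)
>
> 1. $b_t^i\leftarrow\sum_jw_{ij}x_{t-1}^j+u_t^i-(\Phi x^i)_t+(\Phi e^i)_t$
> 2. $v_t^i\leftarrow C(b_t^i)$, and $e_t^i\leftarrow b_t^i-v_t^i$. Broadcast $v_t^i$.
> 3. $x_t^j\leftarrow(\Phi x^j)_t+v_t^j$, for $j=i$ and each node $j$ that $i$ hears

Replacing $\Phi x$ by $zx$, and $\Phi e$ by a multiple of $ze$, gives DEFD-PSGD.

### 4.2 Convergence Analysis

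**Assumption 1.** *The updates have finite second moments. Conditionally on the past and on its argument, the compressor satisfies $\mathbb E\|b-C(b)\|^2\le\beta\|b\|^2$, with $\beta<1$.*

The compressor may be biased, as top-$k$ is, and may be correlated across nodes. We write
$$\theta=\sqrt\beta,\qquad\delta=1-\theta\in[(1-\beta)/2,\;1-\beta].$$
All proofs are in the appendix.

**Theorem 1 (undamped mixing).** *Let Assumption 1 hold, and let $W$ be symmetric with smallest eigenvalue $\lambda_n>-1$. Algorithm 1 with $\alpha=\delta/40$ satisfies*
$$\|x-y\|_2\le\Big(\frac{10^5}{\delta^2}+\frac1{1+\lambda_n}\Big)\|u\|_2.$$

For lazy $W$, the second term is at most one. Heterogeneous updates can drive the models in (1) a distance of order $\|u\|_2/(1-\rho)$ apart. The compression error stays proportional to a single update.

**Corollary 1.** *In Theorem 1, suppose that $\rho=\max\{|\lambda_2|,|\lambda_n|\}<1$, that each $f_i$ is $L$-smooth, and that $f(0)-\inf f\le\Delta$. Given the past, let the stochastic gradients be independent and unbiased, with variance at most $\sigma^2$. Assume $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. Put*
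$$S=\frac2{1-\rho}+\frac{10^5}{\delta^2}.$$
*For $\eta\le1/(4LS)$,*
$$\frac1{nT}\sum_{t<T}\sum_i\mathbb E\|\nabla f(x_{t-1}^i)\|^2=O\Big(\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2S^2(\sigma^2+\zeta^2)\Big).\tag{2}$$

**Comparison with DEFD-PSGD.** Corollary 1 allows every $\beta<1$. When $1-\beta\ge\sqrt{1-\rho}$, it matches, up to an absolute constant, the bound that Anonymous obtains with no compression. On a lazy ring, this allows sending a fraction of order $1/n$ of the coordinates.

The next theorem controls every node. It needs neither symmetry nor connectivity.

**Theorem 2 (every node of every network).** *Let Assumption 1 hold, and put*
$$\kappa=24+11/\gamma,\qquad\Lambda=1+2\varepsilon(31+4\kappa).$$
*If $\theta\Lambda<1$, then for every row-stochastic $P$, Algorithm 2 satisfies*
$$\|x-y\|_\infty\le\frac{\theta\kappa^2}{1-\theta\Lambda}\|u\|_\infty.$$
*In particular, if $\varepsilon\le\min\{1/2,\delta/(860\theta)\}$, then $\|x-y\|_\infty\le4232\,(\theta/\delta)\|u\|_\infty$.*

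The factor $\theta/\delta$ is the usual residual bound for error feedback on one machine, so the network costs only a constant. When $\theta\le1/431$, every lazy $W$ can be used undamped.

The main step is to bound the total response of all nodes, over all time, to the compression errors. Self-weights randomize the time an error takes to travel $k$ hops. The third difference in $\Psi$ then reduces its effect to $O(k^{-3/2})$, which is summable without any mixing assumption.

**Corollary 2.** *In the second case of Theorem 2, let every $F_i(\cdot;\xi)$ be $\mu$-strongly convex and $L$-smooth, and let $\eta L\le1/2$. Let $\hat y$ be uncompressed D-PSGD with the same $W$ and the same samples. Then, for every horizon,*
$$\|x-\hat y\|_\infty\le4232\,(1+L/\mu)(\theta/\delta)\|u\|_\infty.$$

For consensus, set $u_t=0$ for $t\ge1$. Let $\pi$ be stationary for $P$, let $\Pi=\mathbf1\pi^\top$, and let $\tau\ge1$ satisfy
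$$\|P^k-\Pi\|_{\infty\to\infty}\le4\cdot2^{-k/\tau}\quad\text{for all }k\ge0.\tag{3}$$
The total-variation mixing time has this property (Levin & Peres, 2017, Section 4.5). The consensus value is $\bar u=\sum_j\pi_ju_0^j$, which is the average when $P$ is doubly stochastic.

**Corollary 3.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) Under Assumption 1, if all $\|u_0^j\|\le G$, then Algorithm 2 with $\varepsilon=c_1\delta$ gives*
$$(\mathbb E\|x_t^i-\bar u\|^2)^{1/2}\le(c_2G/\delta)\exp(-c_1\delta t/(5\tau)).$$

*(b) Suppose that all initial coordinates lie in $[-G,G]$, and that the nodes know $G$ and $\tau$. With $\varepsilon=c_1$ and one bit per coordinate and round, every coordinate of $x_t^i-\bar u$ has magnitude at most $c_2G\exp(-c_1t/(5\tau))$.*

**Comparison with CHOCO-PSGD.** The consensus bound of Koloskova et al. (2019) is quadratic in $1/(1-\rho)$ and assumes symmetry. Corollary 3(a) is linear in the mixing time, holds on directed networks, and uses a consensus step that requires no knowledge of the network.

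## 5 FUNDAMENTAL LIMITS

### 5.1 Arbitrary Compressors

A *compressor protocol* is any algorithm in which each node passes one vector through $C$ in each round and broadcasts the result. It may be nonlinear and randomized, and it may know $W$.

**Theorem 3.** *For each $\beta<1$ there is a compressor satisfying Assumption 1 for which the following statements hold for every compressor protocol.*

*(a) If $1-\beta\le1/128$, there are a lazy undirected ring, a horizon and nonzero updates with $\|x-y\|_2\ge2^{-15}(1-\beta)^{-2}\|u\|_2$.*

*(b) Let $W=(1-\varepsilon)I+\varepsilon P$. If $\varepsilon>1-\beta$, then $\|x-y\|_\infty/\|u\|_\infty$ is unbounded over directed paths, horizons and updates. If $\varepsilon>3(1-\beta)$, it is also unbounded over undirected 3-regular graphs.*

Thus the error in Theorem 1 and the consensus step in Theorem 2 have optimal order as $\beta\to1$. Part (b) also shows that Theorem 1 cannot hold in the worst-node norm.

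### 5.2 Arbitrary Codes

An *$R$-bit protocol* consists of deterministic Borel rules in which each message takes at most $2^{Rd}$ values. Memory and computation are unrestricted, and the rules may depend on $W$. In this subsection, updates and errors are measured by their largest coordinate. The results hold in every dimension $d$.

**Theorem 4 (the bit rate of gossip).** *Let $0<\gamma\le1/2$ and $0<D\le G$. Consider following (1) within $D$, at all nodes and times, for all updates bounded by $G$.*

*(a) On every network with all $w_{ii}\ge\gamma$, Algorithm 2 with a uniform scalar quantizer does this with*
$$R\le\log_2\frac G{\gamma^2D}+10.$$

*(b) On some such network, every protocol that does this has*
$$R\ge\log_2\frac G{\gamma^2D}-11.$$

A constant number of bits therefore keeps every lazy network within one update of its uncompressed trajectory forever. Without a lower bound on the self-weights, no finite rate works for all networks.

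Many methods gossip several times between gradient steps. Let $E(T,R)$ be the infimum of the errors $D$ such that, on every lazy network, some $R$-bit protocol with $T$ rounds computes $W^Tu_0$ within $D$ for all $u_0$ bounded by one. Each node must output its own component.

**Theorem 5 (cube-root law).** *For $11\le R\le T$,*
$$\exp\big(-8(R^2T)^{1/3}\big)\le E(T,R)\le\exp\big(-(R^2T)^{1/3}/262\big).$$
*In the protocol attaining the upper bound, a node needs only its own row of $W$.*

Rounding each message separately guarantees an error of order $T2^{-R}$. In Theorem 5 the error tends to zero at a fixed rate $R$, uniformly over networks, including those whose mixing time far exceeds $T$.

## 6 CONCLUSION

Uncompressed gossip can be followed at a cost that is independent of the size and connectivity of the network. We determined this cost for arbitrary compressors and for finite alphabets. The results concern fixed networks, the constants are not optimized, and we report no experiments. Theorem 3 concerns a worst-case compressor. It remains open whether a specially designed code with arbitrarily small $R>0$ can keep the worst-node error of undamped gossip bounded on all lazy networks.

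## REFERENCES

Alghunaim and Yuan. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013, 2026.

Anonymous. Compressed decentralized learning with error-feedback under data heterogeneity. Manuscript under double-blind review.

Berenbrink, Klasing, Kosowski, Mallmann-Trenn, and Uznański. Improved analysis of deterministic load-balancing schemes. *PODC*, 2015.

Carli, Fagnani, Frasca, and Zampieri. Efficient quantization for average consensus. arXiv:0903.1337, 2009.

Cooper and Spencer. Simulating a random walk with constant error. *Combinatorics, Probability and Computing*, 2006.

Daubechies and DeVore. Approximating a bandlimited function using very coarsely quantized data. *Annals of Mathematics*, 2003.

Gao, Islamov, and Stich. EControl: Fast distributed optimization with compression and error control. *ICLR*, 2024.

Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics*, 2003.

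Huang, Chen, Yin, and Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

Islamov, Gao, and Stich. Towards faster decentralized stochastic optimization with communication compression. *ICLR*, 2025.

Karimireddy, Rebjock, Stich, and Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

Koloskova, Stich, and Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.

Kovalev, Koloskova, Jaggi, Richtárik, and Stich. A linearly convergent algorithm for decentralized optimization: Sending less bits for free! *AISTATS*, 2021.

Levin and Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

Li, Fu, Xie, and Zhang. Distributed consensus with limited communication data rate. *IEEE Transactions on Automatic Control*, 2011.

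Lian, Zhang, Zhang, Hsieh, Zhang, and Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

Lu and De Sa. Moniqua: Modulo quantized communication in decentralized SGD. *ICML*, 2020.

Stich, Cordonnier, and Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

Taheri, Mokhtari, Hassani, and Pedarsani. Quantized decentralized stochastic learning over directed graphs. *ICML*, 2020.

Tang, Gan, Zhang, Zhang, and Liu. Communication compression for decentralized training. *NeurIPS*, 2018.

Toghani and Uribe. On arbitrary compression for decentralized consensus and stochastic optimization over directed networks. arXiv:2204.08160, 2022a.

Toghani and Uribe. Scalable average consensus with compressed communications. *American Control Conference*, 2022b.

Wu, Huang, Huang, and Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. *ICML*, 2018.

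Yang, Grover, and Kar. Rate distortion for lossy in-network linear function computation and consensus. *IEEE Transactions on Information Theory*, 2017.

Zheng, Liu, Lou, Vlaski, and Al-Naffouri. Quantitative error feedback for quantization noise reduction of filtering over graphs. arXiv:2506.01404, 2025.

# APPENDIX

Under Assumption 1, induction shows that all signals have finite second moments over a finite horizon. Also, $\|e\|\le\theta\|b\|$ in both norms of Section 3.

## A PROOFS OF THEOREM 1 AND COROLLARY 1

### A.1 Proof of Theorem 1

Project the signals on an orthonormal eigenbasis of $W$. Consider the eigenvalue $1-\nu$, where $0\le\nu<2$, and put
$$\omega=\frac{1-z}{\alpha z},\qquad p=\alpha+\nu,\qquad Q=\omega(\omega+\alpha)+\nu(1+\omega)=\omega^2+p\omega+\nu.$$
Algorithm 1 and (1) give
$$r=u-z\nu x,\quad s=\frac{\alpha(1+\omega)}{\omega+\alpha}r,\quad(1-z)(x+e)=s,\quad y=\frac u{z(\alpha\omega+\nu)}.$$
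Hence $zQx=(1+\omega)u-z\omega(\omega+\alpha)e$. Using $b=(1-z)x+e$, we obtain
$$b=\frac{\alpha\omega(1+\omega)}Qu+z\Big(1+\frac{\alpha\nu\omega(1+\omega)}Q\Big)e,\tag{A.1}$$
$$x-y=\frac1z\Big(\frac{1+\omega}Q-\frac1{\alpha\omega+\nu}\Big)u-\frac{\omega(\omega+\alpha)}Qe.\tag{A.2}$$

Now regard $z$ as a complex number with $0<|z|<1$. We claim that
$$|Q|\ge p|\omega|(1+|\omega|)/20.\tag{A.3}$$
Since $|1+\alpha\omega|>1$, we have $\operatorname{Re}\omega\ge-\alpha|\omega|^2/2$ and $\operatorname{Re}(1/\omega)\ge-\alpha/2$. Therefore
$$\operatorname{Re}(Q/\omega)\ge p-\alpha(|\omega|^2+\nu)/2.$$
The right side is at least $p/2$ if $|\omega|\le1$. It is also at least $p/2$ if $|\omega|\le4p$, because $p\le9/4$ gives $|\omega|^2+\nu\le37p$, and $\alpha\le1/40$. In both cases $|\omega|\le9$, and (A.3) follows. If $|\omega|>\max\{1,4p\}$, then $|Q|\ge|\omega|^2-2p|\omega|\ge|\omega|^2/2$, which again gives (A.3).

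All four multipliers in (A.1) and (A.2) are analytic at zero. By Parseval's identity, a bound on a multiplier in the disc bounds its $\ell_2$ gain. By causality, the same bound holds over a finite horizon. We apply these bounds to each sample path and then use Minkowski's inequality.

From (A.1) and (A.3),
$$\|b\|_2\le20\|u\|_2+(1+20\alpha)\|e\|_2.$$
Since $\theta(1+20\alpha)\le1-\delta/2$, we get $\|e\|_2\le40\|u\|_2/\delta$. The multiplier of $e$ in (A.2) has modulus at most $20/\alpha$, so this term contributes at most $32000\|u\|_2/\delta^2$.

The bracket in (A.2) vanishes at $z=0$. By Schwarz's lemma, dividing it by $z$ preserves any bound on the disc. The bracket equals
$$-\frac{(1-\alpha)\omega^2}{Q(\alpha\omega+\nu)}.$$
If $\nu\le1$, then $|\alpha\omega+\nu|\ge|\omega|\operatorname{Re}(\alpha+\nu/\omega)\ge\alpha|\omega|/2$. The bracket is then at most $40/\alpha^2=64000/\delta^2$ in modulus. If $\nu>1$, we bound its two terms separately:
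$$\Big|\frac{1+\omega}Q\Big|=\frac1\nu\Big|1-\frac{\omega(\omega+\alpha)}Q\Big|\le21,\qquad|\alpha\omega+\nu|=|z^{-1}-(1-\nu)|\ge1+\lambda_n.$$
Adding the contributions of $u$ and $e$ proves the theorem. ∎

### A.2 Proof of Corollary 1

The updates have finite second moments by smoothness and induction. Let $\bar y_t$ be the node average of $y_t$, and define
$$A=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar y_{t-1})\|^2,\qquad V=\frac{L^2}{nT}\sum_{t<T}\sum_i\mathbb E\|x_{t-1}^i-\bar y_{t-1}\|^2.$$
Summing a geometric series gives $\|y-\mathbf1\bar y\|_2\le\|u\|_2/(1-\rho)$. Together with Theorem 1, this yields
$$V\le L^2S^2\|u\|_2^2\le\eta^2L^2S^2(\sigma^2+3\zeta^2+3V+3A).$$
As $\eta LS\le1/4$,
$$V\le\tfrac{16}{13}\eta^2L^2S^2(\sigma^2+3\zeta^2)+\tfrac3{13}A.\tag{A.4}$$

The average $\bar y$ takes an SGD step with conditional mean gradient $h_t=\frac1n\sum_i\nabla f_i(x_{t-1}^i)$ and variance at most $\sigma^2/n$. Smoothness and $\eta L\le1$ give
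$$\mathbb Ef(\bar y_t)\le\mathbb Ef(\bar y_{t-1})-\frac\eta2\mathbb E\|\nabla f(\bar y_{t-1})\|^2+\frac\eta2\mathbb E\|\nabla f(\bar y_{t-1})-h_t\|^2+\frac{\eta^2L\sigma^2}{2n}.$$
Summing over $t$ gives $A\le2\Delta/(\eta T)+V+\eta L\sigma^2/n$. Combine this with (A.4). The left side of (2) is at most $2A+2V$, so (2) follows. ∎

## B PROOFS OF THEOREM 2 AND COROLLARIES 2 AND 3

### B.1 A Smoothing Lemma

The proof below is the classical variance computation for a degenerate U-statistic.

**Lemma 1.** *Let $a=\sum_ja_jz^j$ be a probability generating function. Let $c=\sum_jc_jz^j$ be supported where $a_j>0$, with $\sum_jc_j=0$ and $\chi=\sum_jc_j^2/a_j<\infty$. For integers $r\ge1$ and $k\ge0$,*
$$|c^ra^k|_1\le\chi^{r/2}\binom{k+r}r^{-1/2}.$$

*Proof.* Draw $X_1,\dots,X_{k+r}$ independently from $a$, and set $\phi_i=c_{X_i}/a_{X_i}$. These variables have mean zero and second moment $\chi$. For every $r$-element index set $I$, the coefficient of $z^t$ in $c^ra^k$ is
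$$\mathbb E\Big[\prod_{i\in I}\phi_i\cdot\mathbf1\{X_1+\dots+X_{k+r}=t\}\Big].$$
Let $U$ be the average of the products over all $I$. Then $|c^ra^k|_1\le\mathbb E|U|$. The products are orthogonal, so $\mathbb EU^2=\chi^r/\binom{k+r}r$. ∎

Put $q=\varepsilon z/(1-\gamma z)$, the generating function of a geometric variable $X\ge1$. For $a=q$ and $c=q(1-q)$, we have $c_j/a_j=1-(j-1)\varepsilon/\gamma$. Since $X-1$ has mean $\gamma/\varepsilon$ and variance $\gamma/\varepsilon^2$, we get $\chi=1/\gamma$.

Lemma 1 thus gives $|(1-q)^3q^{j+2}|_1\le\sqrt6(\gamma j)^{-3/2}$ for $j\ge1$. Every $|(1-q)^3q^k|_1$ is also at most 8. Hence
$$\sum_{k\ge0}|(1-q)^3q^k|_1\le24+\frac1\gamma\int_0^\infty\min\{8,\sqrt6\,s^{-3/2}\}\,ds\le24+\frac{11}\gamma=\kappa.\tag{B.1}$$

### B.2 Proof of Theorem 2

Algorithm 2 gives $\Psi x=v=b-e$ and $x=zWx+u-\Psi e$. With $K=\Psi(I-zW)^{-1}$,
$$x-y=-Ke,\qquad b=Ku+(I-\Psi K)e.\tag{B.2}$$
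We have $I-zW=(1-\gamma z)(I-qP)$ and $1-q=(1-z)/(1-\gamma z)$. Therefore
$$K=\sum_{k\ge0}(1-q)^3q^kP^k.$$
Both $z$ and $P$ have operator norm at most one in $\|\cdot\|_\infty$, so (B.1) gives $\|K\|\le\kappa$.

Write $(1-q)^5=1+qM_0$, where $|M_0|_1\le31$. We use the identities
$$\Psi=(1-z)(1-q)^2,\qquad K=(1-q)^3I+qPK,\qquad(1-z)q=\varepsilon z(1-q).$$
They give
$$I-\Psi K=zI-\varepsilon z(1-q)\big[M_0I+(1-q)^2PK\big].\tag{B.3}$$
Thus $\|I-\Psi K\|\le1+2\varepsilon(31+4\kappa)=\Lambda$. By (B.2),
$$\|e\|_\infty\le\theta\kappa\|u\|_\infty+\theta\Lambda\|e\|_\infty,\qquad\|x-y\|_\infty\le\kappa\|e\|_\infty.$$
This proves the first claim. If $\varepsilon\le1/2$, then $\kappa\le46$ and $\Lambda\le1+430\varepsilon$. The stated bound on $\varepsilon$ gives $1-\theta\Lambda\ge\delta/2$, which proves the second claim. ∎

The bounds on $K$ and $I-\Psi K$ also hold for the supremum over times, nodes and coordinates. By (B.3), $I-\Psi K$ reads only earlier residuals. We use both facts below.

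### B.3 Proof of Corollary 2

Since $\eta L\le\gamma$, the map $x\mapsto\gamma x-\eta\nabla F_i(x;\xi)$ is $(\gamma-\eta\mu)$-Lipschitz. Subtract the recursions for $y$ and $\hat y$, and add and subtract the gradient at $y_{t-1}^i$. This gives
$$\|y-\hat y\|_\infty\le(1-\eta\mu)\|y-\hat y\|_\infty+\eta L\|x-y\|_\infty.$$
Hence $\|y-\hat y\|_\infty\le(L/\mu)\|x-y\|_\infty$, and Theorem 2 completes the proof. ∎

### B.4 Proof of Corollary 3

Let $\varepsilon\le1/2$, $s=1/(4\tau)$ and $\varrho=(1+s)/(1+\gamma s)$. Then $\varrho\le1+\varepsilon$ and $\ln\varrho\ge\varepsilon/(5\tau)$. Use the weighted norm
$$\|a\|_\varrho=\max_{t<T,\,i}\varrho^t(\mathbb E\|a_t^i\|^2)^{1/2}.$$
A scalar filter $g$ has operator norm at most $|g(\varrho z)|_1$.

We have $q(\varrho z)=(1+s)\tilde q(z)$, where $\tilde q$ is defined like $q$ with $\gamma\varrho\in[1/2,1)$ in place of $\gamma$. Lemma 1 with $r=1$ gives $|(1-\tilde q)\tilde q^j|_1\le2/\sqrt{j+1}$ for $j\ge1$, and this is trivial for $j=0$. Splitting $(1-q)^3q^k$ into three factors bounds its operator norm by
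$$(1+s)^k\Big(s+\frac2{\sqrt{\lfloor k/3\rfloor+1}}\Big)^3.$$
Now write $K=(1-q)^2\Pi+\sum_k(1-q)^3q^k(P^k-\Pi)$. By (3) and $(1+s)2^{-1/\tau}\le\exp(-s)$,
$$\|K\|_\varrho\le(2+s)^2+4\sum_{k\ge0}\exp(-sk)\Big(s+\frac2{\sqrt{\lfloor k/3\rfloor+1}}\Big)^3\le\kappa'$$
for an absolute constant $\kappa'$. Identity (B.3) then gives $\|I-\Psi K\|_\varrho\le1+C'\varepsilon$ for an absolute constant $C'\ge1$. Set $c_1=1/(2C')$. The binomial theorem and (3) also give
$$\|W^t-\Pi\|_{\infty\to\infty}\le4(\gamma+\varepsilon2^{-1/\tau})^t\le4\varrho^{-t}.\tag{B.4}$$

For (a), the argument of Section B.2 gives $\|x-y\|_\varrho\le2\kappa'^2G/\delta$. Combine this with (B.4).

For (b), work coordinatewise. Put $h=2\kappa'G$ and send $v_t^i=h\varrho^{-t}\operatorname{sign}(b_t^i)$, with $\operatorname{sign}(0)=1$. Suppose $|e_k^j|\le h\varrho^{-k}$ for all $j$ and all $k<t$. Then (B.2) gives
$$|b_t^i|\le(\kappa'G+3h/2)\varrho^{-t}=2h\varrho^{-t},$$
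so $|e_t^i|\le h\varrho^{-t}$. By induction, $|x_t^i-y_t^i|\le\kappa'h\varrho^{-t}$ for all $t$. Combine this with (B.4). ∎

## C PROOF OF THEOREM 3

In each round, toss one coin shared by all nodes. Let $C(b)=b$ with probability $1-\beta$, and let $C(b)=0$ otherwise. Assumption 1 holds. Let $N_T\sim\operatorname{Bin}(T,1-\beta)$ count the successful rounds. Given the coins and the protocol's randomness, induction over rounds shows that the first $T$ outputs of a node depend only on updates within $N_T$ hops.

Below, the updates use one coordinate and are multiplied by a uniform random sign $\xi$. An output that is independent of $\xi$ has mean-square error at least $a^2$ in estimating $\xi a$. A lower bound averaged over $\xi$ holds for one of the two signs.

**(a)** Put $\ell=\lfloor1/(128(1-\beta))\rfloor$ and $T=64\ell^2$. Take the lazy simple random walk on a ring of $4\ell$ nodes. Its spectral gap is $\sin^2(\pi/(4\ell))\ge1/(4\ell^2)$. Give nodes $1,\dots,\ell$ the update $\xi$ in every round, and give the others zero. Then $\|u\|_2=1/2$.

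The average of $y_t$ is $\xi(t+1)/4$. Summing a geometric series bounds the root-mean-square deviation from this average by $2\ell^2$. On the opposite arc $B=\{2\ell+1,\dots,3\ell\}$, the root-mean-square deviation is therefore at most $4\ell^2$. For $t\ge T/2$, the root mean square of $y_t$ on $B$ is thus at least $4\ell^2$.

The two arcs are at distance $\ell+1$, and Markov's inequality gives $\Pr(N_T\le\ell)\ge1/2$. Hence
$$\mathbb E_\xi\|x-y\|_2^2\ge\tfrac12\cdot\tfrac14\cdot\tfrac12\,(4\ell^2)^2=\ell^4.$$
The claim follows from $\ell\ge1/(256(1-\beta))$.

**(b)** Fix $a$ with $1-\beta<a<\varepsilon$. On a directed path of $T+1$ nodes, let the last node be the target. In every round, give the update $\xi$ to nodes more than $aT$ hops from the target, and give the others zero. At the target,
$$y_{T-1}=\xi\sum_{s<T}\Pr(\operatorname{Bin}(s,\varepsilon)>aT)=\xi\,(1-a/\varepsilon+o(1))\,T.$$
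Since $\Pr(N_T\le aT)\to1$, the error is $\Omega(T)$.

On a 3-regular graph of girth greater than $2T$, let $P$ be the simple random walk. For fewer than $T$ steps, the distance of the $W$-walk from the target behaves as on the infinite tree, where its speed is $\varepsilon/3$. The same argument applies with $1-\beta<a<\varepsilon/3$. ∎

## D PROOF OF THEOREM 4

### D.1 Upper Bound

Write $W=\gamma I+\varepsilon P$. Put $h=D/\kappa$ and $M=\lceil\kappa^2G/D+\Lambda\rceil$. Use the $M$-level uniform quantizer whose error is at most $h$ on $[-Mh,Mh]$.

If all earlier residuals are bounded by $h$, then (B.2) gives $|b_t^i|\le\kappa G+\Lambda h\le Mh$ in each coordinate. By induction all residuals are bounded by $h$, so the error is at most $\kappa h=D$. Finally, $\kappa\le23/\gamma$ and $\Lambda\le108/\gamma^2$, so $M\le638\,G/(\gamma^2D)$. ∎

### D.2 Lower Bound

**The network.** Put $\varepsilon=1-\gamma$, $m=\lfloor1/\gamma\rfloor$ and $r=2m+1$. Then $m\ge2/(3\gamma)$ and $\varepsilon^m\ge1/4$. Take nodes $0,\dots,r$, with $w_{00}=1$, and with $w_{kk}=\gamma$ and $w_{k,k-1}=\varepsilon$ for $k\ge1$.

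Fix a block length $N$, and put $N'=Nd$ and $T=r+N$. For $1\le k\le2m$, node $k$ receives a block $a^k\in[-G,G]^{N'}$ in rounds $k,\dots,k+N-1$. All other updates are zero. Since
$$y^r=\sum_k\frac{(\varepsilon z)^{r-k}}{(1-\gamma z)^{r-k+1}}u^k,$$
the values of $y^r$ in rounds $r,\dots,T-1$ form a vector $\sum_kA_ka^k$. Each $A_k$ is nonnegative and lower triangular, with diagonal entries $\varepsilon^{r-k}$ and row sums at most $1/\varepsilon\le2$. Put $S_k=\sum_{j\le k}A_ja^j$.

**Uncertainty accumulates.** Let $M_k$ be the list of the first $T$ messages of node $k$. It is a function of $(M_{k-1},a^k)$ and takes at most $2^{RdT}$ values. Let $U_k$ be the coordinatewise supremum of $S_k$ over all choices of $(a^1,\dots,a^k)$ that produce the observed $M_k$. Set $U_0=0$.

Two such choices, extended by zero updates at later nodes, give the same output at node $r$. Hence, coordinatewise,
$$0\le U_k-S_k\le2D.\tag{D.1}$$
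Any choice that produces the observed $M_{k-1}$, followed by the actual $a^k$, produces the observed $M_k$. Therefore
$$s_k:=U_k-U_{k-1}-A_ka^k\ge0,\qquad\sum_{k\le2m}s_k=U_{2m}-S_{2m}\le2D.\tag{D.2}$$

**Each node in the second half adds uncertainty.** Let $a^1=\dots=a^m$ be one uniform random point of the cube. Let $a^{m+1},\dots,a^{2m}$ be further independent uniform points. Fix $m<k\le2m$ and put $Z=U_{k-1}+A_ka^k$. With $\mathsf h$ denoting differential entropy,
$$\begin{aligned}
\mathsf h(Z\mid S_{k-1})&\ge\mathsf h(Z\mid a^1,\dots,a^{k-1})=N'\ln(2G\varepsilon^{r-k})\ge N'\ln(G/2),\\
\mathsf h(S_{k-1})&\ge\mathsf h(S_m)=N'\ln\Big(2G\sum_{j\le m}\varepsilon^{r-j}\Big)\ge N'\ln(mG/8),\\
\mathsf h(S_{k-1}\mid Z)&\le N'\ln(6G).
\end{aligned}$$
The last line holds because (D.1) places $Z-S_{k-1}$ in $[-2G,2G+2D]^{N'}$. By the chain rule,
$$\mathsf h(Z)=\mathsf h(Z\mid S_{k-1})+\mathsf h(S_{k-1})-\mathsf h(S_{k-1}\mid Z)\ge N'\ln(mG/96).$$

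Let $\bar s_k$ be the expected average coordinate of $s_k$. We have $Z=U_k-s_k$, and $U_k$ is a function of $M_k$. The exponential distribution maximizes entropy among nonnegative variables with a given mean. Subadditivity and Jensen's inequality therefore give
$$\mathsf h(Z)\le RdT\ln2+\mathsf h(s_k\mid M_k)\le RdT\ln2+N'\ln(\mathrm e\,\bar s_k).$$
Thus $\bar s_k\ge mG\,2^{-RT/N}/(96\mathrm e)$. Sum over the $m$ values of $k$, apply (D.2), and let $N\to\infty$. We obtain
$$2^R\ge\frac{m^2G}{192\,\mathrm e\,D}\ge\frac G{432\,\mathrm e\,\gamma^2D}\ge2^{-11}\frac G{\gamma^2D}.\qquad∎$$

## E PROOF OF THEOREM 5

### E.1 Upper Bound

The following filters are due to Güntürk (2003). We include a proof of the estimates we need.

**Lemma 2.** *For each $m\ge1$ there is a polynomial $J=(1-z)^mJ_0$, with $J_0$ a polynomial, such that $J(0)=1$, $|J|_1\le16$ and $|J_0|_1\le(44m)^m$.*

*Proof.* For $0\le j<m$, put $n_j=1+j^2$ and $d_j=\prod_{i\ne j}n_i/(n_i-n_j)$. Let $J=1-\sum_jd_jz^{n_j}$. Lagrange interpolation gives $g(0)=\sum_jd_jg(n_j)$ for every polynomial $g$ of degree below $m$. Hence $J$ vanishes to order at least $m$ at one.

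Let $c=\prod_{i=1}^{m-1}(1+i^{-2})\le\sinh(\pi)/\pi<3.7$. Then $|d_0|=c$, and for $j\ge1$,
$$|d_j|=\frac{2c}{1+j^2}\cdot\frac{((m-1)!)^2}{(m-1-j)!\,(m-1+j)!}\le\frac{2c}{1+j^2}.$$
Since $\sum_{j\ge1}(1+j^2)^{-1}<1.1$, we get $|J|_1\le16$. The polynomial $J_0=J(1-z)^{-m}$ has degree at most $m^2-m$, so
$$|J_0|_1\le16\sum_{t\le m^2-m}\binom{t+m-1}{m-1}=16\binom{m^2}m\le(44m)^m.\qquad∎$$

**The protocol.** Put $W'=(4W-I)/3$. This matrix is stochastic, with self-weights at least $1/3$. Moreover,
$$W^T=\sum_{t=0}^TB_tW'^t,\qquad\text{where }B(z)=\sum_tB_tz^t=(1/4+3z/4)^T.$$
Define $\Psi$ and $K$ for $W'$ with $\gamma=1/3$, so that $\|K\|\le57$. Set
$$\ell=\lfloor(R-7)/4\rfloor,\qquad m=\lfloor(T/\ell)^{1/3}/43\rfloor,\qquad h=16^{-\ell}/57.$$
Take $J$ from Lemma 2, or $J=1$ if $m=0$. With $u_t=0$ for $t\ge1$, the nodes compute
$$b_t=W'x_{t-1}+u_t+((1-J^\ell\Psi)e)_t.$$
They round each coordinate of $b_t$ to the nearest multiple of $2h$ to obtain $x_t$, and set $e_t=b_t-x_t$. They broadcast $x_0,\dots,x_{T-1}$, compute $x_T$, and output $\sum_tB_tx_t$.

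**The rate.** As in (B.2),
$$x_t=W'^tu_0-(J^\ell Ke)_t.$$
Every coordinate of $Ke$ is bounded by $57h=16^{-\ell}$. So every coordinate of $x_t$ lies in $[-2,2]$, and takes at most $1+2/h\le2^{4\ell+7}\le2^R$ values.

**The error.** The output error is a linear combination of the values $(Ke)_t$. Up to sign, its weights are coefficients of the Laurent polynomial $B(z)J(1/z)^\ell$. For $m\ge1$, apply Lemma 1 with $a=1/4+3z/4$ and $c=1-z$, for which $\chi=16/3$. Using $\binom{T+r}r\ge(T/r)^r$, we get
$$|B(z)J(1/z)^\ell|_1\le(44m)^{\ell m}\Big(\frac{16\ell m}{3T}\Big)^{\ell m/2}\le\Big(102\sqrt{\ell m^3/T}\Big)^{\ell m}\le\exp(-\ell m).$$
The final bound also holds for $m=0$. The error is therefore at most
$$\exp(-\ell(m+1))\le\exp\big(-(\ell^2T)^{1/3}/43\big).$$
Since $\ell\ge R/15$ and $43\cdot15^{2/3}<262$, the upper bound follows. ∎

### E.2 Lower Bound

Take the directed path on nodes $-2T,\dots,2T$. Each node gives weight $1/2$ to itself and to its predecessor, except that the first node gives weight one to itself. Set
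$$t_0=\lceil T/2\rceil,\qquad s=\lceil2(T/R)^{1/3}\rceil,\qquad N=\lceil(t_0-1)/s\rceil.$$
Place arbitrary values $a_k\in[-1,1]^d$ at the nodes $-sk$, for $0\le k<N$, and zero elsewhere. For $0\le j<N$, the value at node $t_0-sj$ after $2t_0$ exact steps is $\sum_kA_{jk}a_k$, where
$$A_{jk}=2^{-2t_0}\binom{2t_0}{t_0+s(k-j)}=\frac1{2\pi}\int_{-\pi}^\pi\cos^{2t_0}(\varphi/2)\,\mathrm e^{\mathrm is(k-j)\varphi}\,d\varphi.$$
In the quadratic form of $A$, restrict the integral to $|\varphi|\le\pi/s$. The exponentials $\mathrm e^{\mathrm isk\varphi}$ are orthogonal on this interval. Since $s\ge2$ and $\cos v\ge\exp(-v^2)$ for $|v|\le\pi/4$, we obtain
$$\lambda_{\min}(A)\ge s^{-1}\cos^{2t_0}(\pi/(2s))\ge s^{-1}\exp(-5T/s^2).$$

Suppose a protocol has error $D$. Its outputs at positive nodes are determined by the $T$ messages of node 0. All nodes $t_0-sj$ are at least 2. These messages therefore determine $(A\otimes I_d)a$ within $D$. For odd $T$, we see this by averaging the outputs of adjacent nodes once more.

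The image of the cube $[-1,1]^{Nd}$ is thus covered by $2^{RdT}$ cubes of side $2D$. Comparing volumes gives
$$D\ge\lambda_{\min}(A)\,2^{-RT/N}.$$
Put $X=(R^2T)^{1/3}$. The assumption $11\le R\le T$ gives $T/N\le3s$, $Rs\le3X$ and $T/s^2\le X/4$. Hence
$$-\ln D\le\frac{3X}{11}+\frac{5X}4+9X\ln2\le8X.\qquad∎$$
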